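# The Price of a Certificate: Probe Complexity of Aggregation Bias in Multi-Fidelity Tree Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical bandit can discard a cell once it knows that the cell's best leaf is not far above its mean. Classical methods assume this, and a recent proposal is to certify it from cheap random-path probes. We determine what such a certificate costs. For a cell with $m$ leaves, we find the logarithm of the optimal number of probes up to universal constants, at every spread, accuracy and noise level. For every piecewise Lipschitz objective that is not piecewise constant, we then find the exact trade-off between the two fidelities. Given $m^\beta$ leaf evaluations with $\beta<1$, certification takes
$$m^{\left((1-\beta/2)/g+o(1)\right)\ln\ln m}$$
probes, where $g$ is the Green's function of the objective's range at the level being certified. Consequently, on wide trees, polynomially cheaper probes can save no more than a constant factor over evaluating every leaf. The same tools give the minimax rate $(\ln\ln n/\ln n)^2$ for estimating a convex support under Gaussian noise, closing the gap left by Brunel, Klusowski and Yang.

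## 1 Introduction

Model routing, prompt selection and test-time search all choose among more candidates than can be evaluated. The candidates often form a tree, and sampling an unidentified member of a subtree can be much cheaper than evaluating a chosen one. These cheap probes estimate the subtree's mean. To prune safely, the learner also needs a bound on the *aggregation bias*, the gap between the subtree's best leaf and that mean.

Hierarchical bandits usually take this bound from a smoothness assumption. Jerge and Jana (2026) observe that probes reveal the whole distribution of leaf values, blurred by noise. Their method, CANOPY, deconvolves the noise and bounds the bias from data. They do not determine how many probes make the bound informative, and their search guarantees assume that every violation of smoothness is detectable by a fixed margin. This leaves the basic question open: how many probes does it take to show that a cell hides no better leaf, and when is that cheaper than looking?

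**Contributions.** First, we characterize the worst-case probe complexity for all parameter values (Theorem 1). One certificate attains it without knowing the cell's spread or the target accuracy. Second, we find the exact exponent for each piecewise Lipschitz objective, together with its dependence on the number of leaf evaluations (Theorem 2). Third, we derive consequences for best-leaf identification (Corollary 1) and for support estimation (Theorem 3).

**Results overview.** Write $L=\ln(2m)$. Table 1 specializes Theorem 1 to a cell whose leaf means span at most $w$, certified to accuracy $\varepsilon$ under noise $\sigma$.

| Noise | Logarithm of the optimal probe count |
|---|---|
| $\sigma^2L\le\varepsilon^2$ | $L$ |
| $\varepsilon^2\le\sigma^2L\le\varepsilon^{1/2}w^{3/2}$ | $(\sigma L^2/\varepsilon)^{2/3}$ |
| $\varepsilon^{1/2}w^{3/2}\le\sigma^2L$ | $L\sqrt{w/\varepsilon}\,\ln\big(e\sigma^2L/(\varepsilon^{1/2}w^{3/2})\big)$ |

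*Table 1: Rates up to universal constants, for $\varepsilon\le w$ and $m\ge L\sqrt{w/\varepsilon}$.*

At fixed noise and accuracy, the cost is superpolynomial in the number of leaves. Leaf evaluations help in an unusual way. Evaluating a vanishing fraction of the leaves almost surely misses a hidden leaf, yet it lowers the exponent of the probe count by up to one half. The rest of the cost disappears only when the number of evaluations becomes nearly linear in $m$.

## 2 Background

**Hierarchical bandits.** HOO uses a known smoothness schedule (Bubeck et al., 2011). POO and StroquOOL find good leaves without knowing the schedule, but do not certify their answers (Grill et al., 2015; Bartlett et al., 2019). For cumulative regret, adaptation to unknown smoothness is impossible in general (Locatelli and Carpentier, 2018).

**The moment-generating certificate.** CANOPY bounds a maximum by $\lambda^{-1}\ln\sum_i e^{\lambda\mu_i}$. On a constant cell, accuracy $\varepsilon$ requires $\lambda\ge(\ln m)/\varepsilon$. The observed moment-generating function is then dominated by probes about $\lambda\sigma$ standard deviations from the mean. Informally, this calls for $\exp(\sigma^2\ln^2m/(2\varepsilon^2))$ probes. Our upper bounds are much smaller, and our lower bounds apply to every certificate.

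## 3 Theory

We define the model in Section 3.1 and the certificate in Section 3.2. Section 3.3 treats probes alone, and Section 3.4 adds leaf evaluations.

### 3.1 Notation and Preliminaries

**The structure.** A cell is a vector $\mu\in\mathbb R^m$ of leaf means, with $m\ge2$. Its *spread* is $\max\mu-\min\mu$, and its leaf distribution is $P_\mu=m^{-1}\sum_i\delta_{\mu_i}$. For a probability measure $Q$, let $F_{Q,\sigma}$ be the distribution function of $Q*\mathcal N(0,\sigma^2)$. We write $T_k$ for the Chebyshev polynomial of degree $k$, and set
$$G(u)=\operatorname{arccosh}(1+2u)=2\operatorname{arcsinh}\sqrt u .$$
The positive constants $c,C$ may change from line to line.

**Feedback and objectives.** A *probe* returns $\mu_I+\mathcal N(0,\sigma^2)$ for a uniform leaf $I$ that is not revealed. An *evaluation* of a chosen leaf $i$ returns $\mu_i+\mathcal N(0,\sigma^2)$. All draws are independent, and $\sigma>0$ is known.

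A *certificate* is a possibly adaptive procedure whose output $U$ satisfies $\mathbb P_\mu(U\ge\max\mu)\ge0.9$ for every $\mu$. It *clears* $t$ on $\mu$ if $\mathbb P_\mu(U\le t)\ge0.9$. Clearing the value of an incumbent leaf is what permits pruning. Subtracting a lower confidence bound on the mean turns $U$ into a bound on the aggregation bias.

### 3.2 The Band Certificate

We invert a confidence band, as Brennan et al. (2020) and Ignatiadis and Wager (2022) do for other functionals of a mixture.

**Algorithm 1.** The inputs are $m,\sigma,\delta,n$, and optionally $n'$ and $a$.

1. Draw $n$ probes and form their empirical distribution function $\widehat F$.
2. Optionally, draw $n'$ independent uniform leaves and average $a$ evaluations of each. Form the empirical distribution function $\widehat F'$ of the averages, and put $\tau=\sigma/\sqrt a$.
3. Call a probability measure $Q$ *feasible* if $\|F_{Q,\sigma}-\widehat F\|_\infty\le\sqrt{\ln(4/\delta)/(2n)}$. If step 2 was run, also require $\|F_{Q,\tau}-\widehat F'\|_\infty\le\sqrt{\ln(4/\delta)/(2n')}$.
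4. Return $U=\sup\{t:\text{some feasible }Q\text{ has }Q(\{t\})\ge1/m\}$.

For each $t$, the constraints are linear in $Q$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $P_\mu$ is feasible with probability at least $1-\delta$. On this event $U\ge\max\mu$, and every feasible $Q$ satisfies
$$\|F_{Q,\sigma}-F_{P_\mu,\sigma}\|_\infty\le\sqrt{2\ln(4/\delta)/n}. \tag{1}$$
The same holds with $(\tau,n')$ in place of $(\sigma,n)$. We take $\delta=0.1$ unless stated otherwise.

### 3.3 Certifying a Cell from Probes

Let $n^\star(m,w,\varepsilon,\sigma)$ be the least $n$ such that some certificate with $n$ probes and no evaluations clears $\max\mu+\varepsilon$ on every cell of spread at most $w$. Define
$$\kappa=\min\Big\{1+\frac{L}{G(\varepsilon/w)},\;\; m,\;\; L+\Big(\frac{\sigma L^2}{\varepsilon}\Big)^{2/3}\Big\},\qquad W=\varepsilon\Big(1+\frac\kappa L\Big)^2,$$
$$\Phi(m,w,\varepsilon,\sigma)=L+\kappa\ln\Big(1+\frac{\sigma^2\kappa}{W^2}\Big).$$
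Up to constants, $\kappa$ is the number of moments that the learner must resolve, and $W$ is the width of the window of values in which it must resolve them.

**Theorem 1.** *There are universal constants $c,C$ such that, for all $m\ge2$, $w\in[0,\infty]$ and $\varepsilon,\sigma>0$,*
$$c\,\Phi\le\ln n^\star\le C\,\Phi .$$
*With $n\ge e^{C\Phi}\ln(4/\delta)$ probes, Algorithm 1 returns $U\in[\max\mu,\max\mu+\varepsilon]$ with probability at least $1-\delta$ on every cell of spread at most $w$.*

**Remark 1.** The upper bound uses a Chebyshev polynomial that is small on a window below the best leaf. The three terms in $\kappa$ correspond to three ways of handling leaves outside that window. The lower bound matches moments between two cells with exactly $m$ equally weighted leaves. These cells lie in an interval of length $w+2\varepsilon$, so the bound also holds for means restricted to $[0,1]$ when $w+2\varepsilon\le1$ (Appendix B).

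No cell is cheap to certify at constant noise.

**Proposition 1.** *For every $\mu\in[0,1]^m$ and $t<1$, clearing $t$ on $\mu$ from probes alone requires at least $\frac14e^{-3/(2\sigma^2)}m^2$ probes.*

### 3.4 Guarantees with Both Fidelities

Let $h:[0,1]\to\mathbb R$ be Lipschitz on each of finitely many intervals that partition $[0,1]$, and nonconstant on at least one of them. Let $E$ be the closure of its range, and consider the cell $\mu_i=h(i/m)$.

Write $g_E$ for the Green's function of $\overline{\mathbb C}\setminus E$ with pole at infinity. It is the largest exponential rate at which polynomials bounded on $E$ can grow. If $E$ is an interval of length $w$, then $g_E(\max E+\varepsilon)=G(\varepsilon/w)$.

**Theorem 2.** *Fix $h$, $\sigma$, $t>\max E$ and $\beta\in[0,1)$. Let $n_\beta(m)$ be the least number of probes with which a certificate making at most $m^\beta$ evaluations clears $t$ on $\mu$. As $m\to\infty$,*
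$$\ln n_\beta(m)=\Big(\frac{1-\beta/2}{g_E(t)}+o(1)\Big)\ln m\,\ln\ln m .$$
*The lower bound holds even for certificates designed for $h$ and $t$. Algorithm 1 comes arbitrarily close to the constant without knowing either. For $\beta=0$ it needs no evaluations.*

With $O(m\ln m)$ evaluations, no probes are needed at all.

**Remark 2.** A hidden leaf at $t$ contributes about $e^{kg_E(t)}/m$ to the average of a suitable polynomial of degree $k$. Probes measure this average, hidden leaf included, at a cost of about $k^k$. Evaluations measure it without the hidden leaf, to accuracy $m^{-\beta/2}$. The two measurements separate once $e^{kg_E(t)}>m^{1-\beta/2}$. Below that degree, the other leaves can be moved imperceptibly so that they cancel the hidden leaf exactly (Appendix C).

## 4 Applications

**Best-leaf identification.** Consider a complete $m$-ary tree with $N$ leaves and means in $[0,1]$. Any internal node can be probed at cost $c_p$, and any leaf can be evaluated at cost $c_\ell$. A *bottom cell* is a set of $m$ sibling leaves. Fix $w,\Lambda>0$. Call a bottom cell *graded* if there is an interval of length $w$ in $[0,1]$, every point of which is within $\Lambda/m$ of one of the cell's means.

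**Corollary 1.** *Suppose an algorithm returns a best leaf with probability at least $0.9$ on every instance. Take an instance with a unique best leaf, of mean less than $1$, in which at least half the bottom cells are graded. For large $m$, the algorithm's expected cost on this instance is at least*
$$c\,N\min\{c_\ell,\;c_p\,m^{c\ln\ln m}\},$$
*where $c$ depends only on $w,\Lambda,\sigma$.*

When the top gap is constant, evaluations alone cost $O(c_\ell N)$ (Even-Dar et al., 2006). So a discount $c_p/c_\ell=m^{-O(1)}$ saves at most a constant factor. The proof changes only one bottom cell at a time. It therefore also applies to algorithms that assume piecewise smoothness, if they must tolerate one more violating cell.

Sufficiently cheap probes do help. Run Algorithm 1 on every bottom cell with $\delta=m/(20N)$, then evaluate the leaves of the cell with the largest $U$. By Theorem 1, this finds a $2\varepsilon$-optimal leaf with probability $0.9$ at cost
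$$O\Big(c_p\frac Nm\,e^{C\Phi(m,1,\varepsilon,\sigma)}\ln N+c_\ell\, m\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\ln m\Big).$$

**Support estimation.** The same arguments apply to $n$ independent samples from $P*\mathcal N(0,\sigma^2I)$, with $\sigma$ fixed. By *minimax error* we mean the smallest error attainable with probability $0.9$ uniformly over a class.

**Theorem 3.**

*(a) Fix $\alpha\ge1$ and $w\in[2,\infty]$. Consider laws $P$ supported in $[\theta-w,\theta]$ with $P([\theta-u,\theta])\ge u^\alpha/4$ for $0\le u\le1$. The minimax error for the endpoint $\theta$ is of order*
$$\frac{(\ln\ln n)^4}{(\ln n)^2}\quad\text{if }w<\infty,\qquad\frac{(\ln\ln n)^2}{(\ln n)^{3/2}}\quad\text{if }w=\infty .$$

*(b) Fix $d\ge2$, and let $P$ be uniform on an unknown convex body in the unit ball of $\mathbb R^d$. The minimax Hausdorff error is of order $(\ln\ln n/\ln n)^2$.*

For (b), Brunel et al. (2021) proved an upper bound of order $\ln\ln n/\sqrt{\ln n}$ and a lower bound of order $(\ln n)^{-2}$.

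**Scope of the results.** The lower bounds concern procedures that must be correct when a good leaf is hidden. They do not limit heuristic search, and they do not contradict guarantees proved under a detection margin. They measure the cost of giving up that assumption. Exact constants are obtained only at fixed noise, and Corollary 1 concerns large branching factors.

## 5 Related Work

**Unknown smoothness and certification.** The probe model and the certification problem are those of Jerge and Jana (2026). Slivkins (2011) and Bull (2015) earlier estimated cell widths from random descents, assuming that a constant fraction of each cell witnesses its width. Bachoc et al. (2021) and Zhao (2026) study certified Lipschitz optimization. Our certificates assume no smoothness.

**Mixtures and moments.** Lemma 2 is the standard moment-matching bound, in the form used by Wu and Yang (2020). Carpentier et al. (2021) use Chebyshev polynomials to estimate a minimum effect. An exponent analogous to our $2/3$ appears in population recovery (Polyanskiy et al., 2017).

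The closest noiseless result is by Anari et al. (2018), who approximate the largest of $m$ numbers from $k$ power sums using Chebyshev polynomials. For $k>\ln m$, their relative error is $O((\ln m/k)^2)$ and their lower bound is $\Omega((\ln(2m/k)/k)^2)$. Lemma 3 shows that the former is the right order for $k\le m/4$.

**Endpoint estimation.** Estimators based on the sample maximum have error $(\ln n)^{-1/2}$ up to $\ln\ln n$ factors (Goldenshluger and Tsybakov, 2004; Brunel et al., 2021). That rate has been described as minimax. Theorem 3 shows that it is not minimax for the classes defined here.

## 6 Discussion

Random-path probes contain enough information to certify a cell, but extracting it requires moments of growing order. The cost is governed by the range of values in the cell, through its Green's function. A smooth objective with a nontrivial range can mask a better leaf from any polynomial number of probes. At constant noise, efficient certified pruning of such cells therefore needs an assumption that excludes thin spikes, or about as many evaluations as there are leaves.

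# Appendix

## A Deconvolution and Moment Matching

This appendix gives one tool for the upper bounds and one for the lower bounds.

**Lemma 1.** *Let $k\ge1$, and let $p$ be a real polynomial with $|p(z)|\le M(1+|z-t|/W)^k$ on $\mathbb C$, for some $M,W>0$ and real $t$. Put $\psi(x)=p(x)e^{-(x-t)^2/(4\sigma^2)}$. For all probability measures $P,Q$,*
$$\Big|\int\psi\,d(Q-P)\Big|\le CM\Big(1+\frac{C\sigma\sqrt k}{W}\Big)^k\|F_{Q,\sigma}-F_{P,\sigma}\|_\infty .$$

*Proof.* Rescale so that $\sigma=1$ and $t=0$. Let $Z,Z'$ be independent standard normals, and put $u(x)=\mathbb E\psi(x+iZ)$. All expectations below converge absolutely, because $|e^{-(x+iy)^2/4}|=e^{(y^2-x^2)/4}$.

The law of $Z'+iZ$ is rotation invariant, so the mean value property gives $\mathbb Eu(x+Z')=\psi(x)$. Integrating by parts, the left side of the claim is at most $\|u'\|_1\|F_{Q,1}-F_{P,1}\|_\infty$.

Cauchy's estimate for $p'$ on unit circles gives, at $z=x+iy$,
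$$|\psi'(z)|\le M(1+|z|)\Big(1+\frac{1+|z|}{W}\Big)^ke^{(y^2-x^2)/4}.$$
Hence $\|u'\|_1\le CM\,\mathbb E[R(1+R/W)^k]$, where $R=1+|\zeta|$ and $\zeta$ has density proportional to $e^{-|z|^2/4}$. We have $\|R\|_{2k}\le C\sqrt k$. The Cauchy–Schwarz and Minkowski inequalities finish the proof. ∎

**Lemma 2.** *Let $P,Q$ be supported in an interval of length $V$, and put $\lambda=V^2/\sigma^2$. Let $\Delta_j$ be the difference of their $j$-th moments about the mean of $Q$. Then*
$$\mathrm{KL}\big(P*\mathcal N(0,\sigma^2)\,\big\|\,Q*\mathcal N(0,\sigma^2)\big)\le e^{\lambda/2}\sum_{j\ge1}\frac{\Delta_j^2}{\sigma^{2j}j!}.$$
*If the first $k-1$ moments agree and $\lambda\le k$, this is at most $4(5\lambda/k)^k$.*

*Proof.* Take $\sigma=1$ and center $Q$. Let $\phi$ be the standard normal density and $\mathrm{He}_j$ the Hermite polynomials. The two mixture densities differ by $\phi\sum_j\Delta_j\mathrm{He}_j/j!$. By Jensen's inequality, the second density is at least $e^{-\lambda/2}\phi$. The first claim follows from $\mathrm{KL}\le\chi^2$ and the orthogonality relation $\int\mathrm{He}_i\mathrm{He}_j\phi=j!\,\mathbf 1_{i=j}$.

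For the second, use $\Delta_j^2\le4\lambda^j$, $\sum_{j\ge k}\lambda^j/j!\le(e\lambda/k)^k$ and $e^{\lambda/2}\le e^{k/2}$. ∎

**Change of measure.** Suppose a certificate clears $t$ on $\mu$, and $\max\mu'>t$. The event $\{U\le t\}$ has probability at least $0.9$ under $\mu$ and at most $0.1$ under $\mu'$. Let $\bar n$ be the expected number of probes under $\mu$, and $e_i$ the expected number of evaluations of leaf $i$. Let $D$ be the divergence between single probes of $\mu$ and $\mu'$. Pinsker's inequality and the chain rule (Kaufmann et al., 2016) give
$$1\le\bar nD+\sum_i e_i\frac{(\mu_i-\mu_i')^2}{2\sigma^2}. \tag{2}$$

*Proof of Proposition 1.* Move one leaf to $1$. Then $|\Delta_j|\le2/m$ for every $j$, so Lemma 2 gives $D\le4e^{3/(2\sigma^2)}/m^2$. Apply (2). ∎

## B Probe Complexity

This appendix proves Theorem 1. Put $\xi=\sigma^2\kappa/W^2$. If $\kappa\ge2L$, then $(\sigma L^2/\varepsilon)^{2/3}\ge\kappa/2$ and $W\le\varepsilon(3\kappa/(2L))^2$. Hence
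$$\kappa\ge2L\implies\xi\ge1/41. \tag{3}$$
In particular, $\kappa\le C\Phi$ in all cases.

### B.1 The Upper Bound

Let $s=\max\mu$ and fix any $t\ge s+\varepsilon$. We show that, on the event (1), no feasible $Q$ has $Q(\{t\})\ge1/m$.

**Step 1: A polynomial that is small on a window.** For a width $V>0$, let $k=\lceil L/G(\varepsilon/V)\rceil$ and
$$q(x)=\frac{T_k(1+2(x-s)/V)}{T_k(1+2(t-s)/V)} .$$
The denominator is at least $e^{kG(\varepsilon/V)}/2\ge m$. So $q(t)=1$, and $q^2\le1/m^2\le1/(2m)$ on $[s-V,s]$.

The zeros $r_j$ of $q$ lie in this window. With $R=|z-t|$, we have $|q(z)|\le\prod_j(1+R/(t-r_j))$. Using $t-r_j\ge\varepsilon$ bounds the product by $(1+R/\varepsilon)^k$. Using $t-r_j\ge s-r_j$ bounds it by $T_k(1+2R/V)\le(2+4R/V)^k$. Thus
$$|q(z)|\le\Big(2+\frac{4R}{\max(\varepsilon,V)}\Big)^k. \tag{4}$$

**Step 2: The remaining leaves.** We choose $V$, and modify $q$ in one case, so that $\psi(x)=q(x)^2e^{-(x-t)^2/(4\sigma^2)}$ is at most $1/(2m)$ at every leaf.

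*Case 1: $\kappa=1+L/G(\varepsilon/w)$.* Take $V=w$, so the window contains every leaf. Here $k\le\kappa$ and $W\le C\max(\varepsilon,w)$. If $w=0$, use $q(x)=(x-s)/(t-s)$.

In the other two cases $\kappa\ge L$, and we take $V=16W$. Since $G(u)\ge\sqrt u$ for $u\le1$, we have $k\le1+4(L+\kappa)\le12\kappa$.

*Case 2: $\kappa=m$.* Multiply $q$ by $(x-\mu_i)/(t-\mu_i)$ for each leaf with $\mu_i<s-V$. The product vanishes at those leaves. Each factor has modulus at most $1$ on the window and at most $1+R/V$ on $\mathbb C$. There are at most $\kappa$ factors.

*Case 3: $\kappa=L+(\sigma L^2/\varepsilon)^{2/3}$.* Now $W^2\ge\varepsilon^2\kappa^4/L^4\ge\sigma^2\kappa$. At $x=s-yV$ with $y\ge1$,
$$\psi(x)\le m^{-2}(4y)^{24\kappa}e^{-64\kappa y^2}\le1/(2m).$$

**Step 3: Separation.** In every case $\psi\ge0$ and $\psi(t)=1$. So $Q(\{t\})\ge1/m$ implies $\int\psi\,d(Q-P_\mu)\ge1/(2m)$.

By (4), in every case $|q(z)|^2\le C^\kappa(1+R/W)^{C\kappa}$. Lemma 1 and $\kappa\le C\Phi$ give, for all $P,Q$,
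$$\Big|\int\psi\,d(Q-P)\Big|\le e^{C\Phi}\|F_{Q,\sigma}-F_{P,\sigma}\|_\infty. \tag{5}$$
These two bounds contradict (1) once $n\ge e^{C'\Phi}\ln(4/\delta)$ for a large universal $C'$. The constants do not depend on $t$, so $U\le s+\varepsilon$. ∎

### B.2 Hard Cells with Equal Weights

**Lemma 3.** *Let $2\le k\le m/4$, and let $V>0$ satisfy $kG(\varepsilon/V)\le L/4$. There are cells $\mu\in[-V,0]^m$ and $\mu'\in[-V,2\varepsilon]^m$, with $\max\mu'=2\varepsilon$, whose first $k-1$ moments agree.*

*Proof.* **Step 1: Real weights.** Let $z_1,\dots,z_k$ be the extreme points of $T_{k-1}$, moved to $[-V,0]$. Lagrange interpolation gives weights $\ell_j$ such that
$$\nu=\delta_{2\varepsilon}-\sum_j\ell_j\delta_{z_j}$$
annihilates polynomials of degree less than $k$. The signs of the $\ell_j$ alternate as the values of $T_{k-1}$ do. Since $G(2u)\le2G(u)$,
$$\sum_j|\ell_j|=T_{k-1}(1+4\varepsilon/V)\le e^{2kG(\varepsilon/V)}\le m .$$
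Let $H(u)=\nu((u,\infty))$. It equals $1$ on $[0,2\varepsilon)$ and vanishes outside $[-V,2\varepsilon)$. Since $\int p\,d\nu=\int p'H$, it is orthogonal to polynomials of degree at most $k-2$.

**Step 2: Rounding.** We replace the fractional part $H-\lfloor H\rfloor$ by an indicator, using Markov's classical argument (Krein and Nudelman, 1977). Consider the functions $f:[-V,0]\to[0,1]$ with the same moments of orders $0,\dots,k-2$ as this fractional part. By weak compactness, one of them maximizes the moment of order $k-1$.

Its moment vector lies on the boundary of the convex set of moment vectors in $\mathbb R^k$ of all $[0,1]$-valued functions. A supporting hyperplane gives a nonzero polynomial $p$ of degree less than $k$ for which $f$ maximizes $\int pf$ over all such functions. So $f=\mathbf 1_{\{p>0\}}$ almost everywhere, and $f$ is the indicator of at most $k$ intervals.

**Step 3: Counting leaves.** The integer-valued step function $\lfloor H\rfloor+f$ has total variation at most
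$$(1+m)+(k+1)+2k\le2m.$$
It is the tail function of a signed measure with integer atoms that annihilates polynomials of degree less than $k$. This measure has an atom $+1$ at $2\varepsilon$, and its other atoms lie in $[-V,0]$. Its positive and negative parts have equal mass, at most $m$. Pad both with atoms at $0$ to obtain $\mu'$ and $\mu$. ∎

### B.3 The Lower Bound

**Step 1: A family of bounds.** Compare the zero cell with the cell in which one leaf is raised to $2\varepsilon$. The laws of $n$ probes differ by at most $n/m$ in total variation. Hence $n^\star\ge0.8m$, and $\ln n^\star\ge cL$.

For $2\le k\le\kappa/8$, Lemma 3 applies with $V=\min(w,64\varepsilon k^2/L^2)$. Indeed $k\le m/4$, $L/G(\varepsilon/w)\ge\kappa-1\ge4k$, and $G(u)\le2\sqrt u$. For $k=1$, use the pair of cells above. Lemma 2 and (2) give
$$4n^\star\ge\Big(\frac{c\,\sigma^2k}{\varepsilon^2(1+k/L)^4}\Big)^k,\qquad1\le k\le\max(1,\kappa/8). \tag{6}$$
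If the condition $\lambda\le k$ of Lemma 2 fails, the right side is at most $1$ and (6) is trivial.

**Step 2: Choosing the degree.** Take $k=\max(1,\lfloor\vartheta\kappa\rfloor)$ for a small universal $\vartheta\le1/8$. Then $k\ge\vartheta\kappa/2$.

If $\kappa>2L/\vartheta$, then $k\ge L$, and the base in (6) is at least $c\vartheta^{-3}\xi$. By (3), this exceeds $1+\xi$ when $\vartheta$ is small enough. So $\kappa\ln(1+\xi)\le C\ln(4n^\star)$.

If $\kappa\le2L/\vartheta$, the base is at least $c\xi$. So $\kappa\ln(1+\xi)\le C\ln(4n^\star)+C\kappa$, and here $\kappa\le CL$.

In both cases, $L\le C\ln n^\star$ gives $\Phi\le C\ln n^\star$. ∎

## C The Trade-off Between Probes and Evaluations

This appendix proves Theorem 2 and Corollary 1. We use three standard facts about a compact set $E\subset\mathbb R$ that contains an interval (Ransford, 1995, Chapters 4–5).

- **Bernstein–Walsh inequality.** A polynomial of degree at most $k$ satisfies $|p(z)|\le e^{kg_E(z)}\max_E|p|$ outside $E$.
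- **Fekete polynomials.** There are real polynomials $q_j$ of degree $j$, with zeros in $E$ and $\max_E|q_j|=1$, such that $|q_j(t)|^{1/j}\to e^{g_E(t)}$ for $t\notin E$.
- **Continuity.** To the right of $E$, the function $g_E$ is positive, continuous and increasing. It is unchanged by deleting finitely many isolated points of $E$. It is the limit of the Green's functions of the closed $\eta$-neighborhoods of $E$ as $\eta\to0$.

We also use Markov's inequality: on an interval of length $b$, a polynomial of degree $k$ satisfies $\max|p'|\le(2k^2/b)\max|p|$. Constants in this appendix may depend on all fixed parameters.

### C.1 Hiding a Leaf

**Lemma 4.** *Let $E_0$ be a finite union of nondegenerate compact intervals, let $t'>\max E_0$, and put $g=g_{E_0}(t')$. Suppose every point of $E_0$ is within $\Lambda/m$ of a leaf mean of $\mu$, and $k\ge1$ satisfies $k^6e^{kg}\le cm$. Let leaf $i_0$ have its mean in the top component of $E_0$. Then some cell $\mu'$ has the same first $k$ moments as $\mu$, has $\mu'_{i_0}=t'$, and satisfies*
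$$|\mu_i'-\mu_i|\le r:=Ck^2e^{kg}/m\qquad(i\ne i_0).$$
*Only leaves with means in $E_0$ move. The constants depend only on $\Lambda$, the lengths of the components, and an upper bound on $t'-\min E_0$.*

*Proof.* Give polynomials of degree at most $k$, modulo constants, the norm $\|p\|=\max_{E_0}|p'|$. Write $\|\cdot\|_*$ for the dual norm. Let $I$ be the set of leaves other than $i_0$ with means in $E_0$. We seek displacements $v\in\mathbb R^I$ such that, for every such polynomial,
$$\sum_{i\in I}\big(p(\mu_i+v_i)-p(\mu_i)\big)=b(p),\qquad b(p):=p(\mu_{i_0})-p(t'). \tag{7}$$
The Bernstein–Walsh inequality for $p'$ gives $\|b\|_*\le Ce^{kg}$.

**Step 1: The linear part.** Put $(Av)(p)=\sum_{i\in I}v_ip'(\mu_i)$. By Markov's inequality, $|p'|\ge\|p\|/2$ on a subinterval of $E_0$ of length $c/k^2$. That subinterval contains the means of at least $cm/k^2$ leaves of $I$. Hence
$$\sup_{\|v\|_\infty\le1}(Av)(p)=\sum_{i\in I}|p'(\mu_i)|\ge\frac{cm}{k^2}\|p\| .$$
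By duality, every functional $e$ equals $Av$ for some $v$ with $\|v\|_\infty\le C_0k^2\|e\|_*/m$.

**Step 2: The remainder.** Write the left side of (7) as $(Av+\mathcal R(v))(p)$. Apply the Markov and Bernstein–Walsh inequalities on each component. They give $|p''|\le Ck^2\|p\|$ within distance $k^{-2}$ of $E_0$. Therefore, if $\|v\|_\infty,\|v'\|_\infty\le r\le k^{-2}$,
$$\|\mathcal R(v)-\mathcal R(v')\|_*\le Cmk^2r\,\|v-v'\|_\infty .$$

**Step 3: Iteration.** We use the iteration of Graves (1950). Choose the constant in $r$ so that $r\ge2C_0k^2\|b\|_*/m$. Start at $v^0=0$, and put $e^j=b-Av^j-\mathcal R(v^j)$. Use Step 1 to choose $v^{j+1}$ with $A(v^{j+1}-v^j)=e^j$.

Then $e^{j+1}=\mathcal R(v^j)-\mathcal R(v^{j+1})$. While the iterates have norm at most $r$,
$$\|e^{j+1}\|_*\le Ck^4r\,\|e^j\|_*\le\tfrac12\|e^j\|_*,$$
by the hypothesis $k^6e^{kg}\le cm$. The step lengths then sum to at most $r$. By induction the iterates stay in the ball, and they converge to a solution of (7). ∎

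### C.2 Formal Proof of Theorem 2

**Step 1: The lower bound.** Let $E_0$ be the union of the closed ranges of the nonconstant pieces of $h$. It differs from $E$ by finitely many isolated points, so $g_{E_0}=g_E$. Since the pieces are Lipschitz, the spacing condition of Lemma 4 holds for large $m$.

Fix $t'>t$ and a small $\gamma>0$, and put
$$k=\big\lfloor(1-\beta/2-\gamma)\ln m/g_E(t')\big\rfloor .$$
At least $cm$ leaves have means in the top component of $E_0$. One of them, $i_0$, is evaluated at most $Cm^{\beta-1}$ times in expectation under $\mu$. Lemma 4 gives a cell $\mu'$ with $r\le Ck^2m^{-\beta/2-\gamma}$. By (2) and Lemma 2,
$$1\le n_\beta\,(C/k)^k+Cm^\beta r^2+Cm^{\beta-1}.$$
The last two terms tend to zero, so $\ln n_\beta\ge(1-o(1))k\ln k$. Now let $\gamma\to0$ and $t'\downarrow t$.

**Step 2: What the probes measure.** For the upper bound, let $E'$ be the closed $\eta$-neighborhood of $E$, with $\eta$ small enough that $\max E'<t$. Fix $\gamma>0$. Let $q$ be the Fekete polynomial of $E'$ of degree $k/2$, where
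$$k=2\Big\lceil\frac{(1-\beta/2+2\gamma)\ln m}{2g_{E'}(t)}\Big\rceil .$$
Work on the event (1). Suppose a feasible $Q$ has $Q(\{t_0\})\ge1/m$ for some $t_0\ge t$. Since $|q|$ increases to the right of $E'$, we have $S:=q(t_0)^2\ge m^{1-\beta/2+\gamma}$ for large $m$.

Put $\psi(x)=q(x)^2e^{-(x-t_0)^2/(4\sigma^2)}$. Factoring $q$ gives
$$|q(z)|^2\le S\Big(1+\frac{|z-t_0|}{t-\max E'}\Big)^k.$$
With $n=\lceil m^2(Ck)^k\rceil$ probes, Lemma 1 and (1) give
$$\Big|\int\psi\,d(Q-P_\mu)\Big|\le\frac S{2m}. \tag{8}$$
If $\beta=0$, this is already a contradiction. Indeed $\int\psi\,dQ\ge S/m\ge m^\gamma$, while $\int\psi\,dP_\mu\le1$.

**Step 3: What the evaluations measure.** Let $\beta>0$ and $\gamma<\beta$. Run step 2 of Algorithm 1 with $a=\lceil m^\gamma\rceil$ and $n'=\lfloor m^\beta/a\rfloor$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $E$ and is supported in $E'$, and put $\bar\psi=\chi\psi$. Markov's inequality gives $\|\bar\psi^{(j)}\|_\infty\le C_jk^{2j}$, uniformly in $t_0$. With $J=\lceil2/\gamma\rceil$, define
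$$u=\sum_{j<J}\frac{(-\tau^2/2)^j}{j!}\,\bar\psi^{(2j)} .$$
Expand $\mathbb Eu(x+\tau Z)$ by Taylor's theorem, for a standard normal $Z$. The terms of orders $\tau^2,\dots,\tau^{2J-2}$ cancel, so
$$\sup_x|\mathbb Eu(x+\tau Z)-\bar\psi(x)|\le C\tau^{2J}k^{4J}=o(1/m).$$
Also $\|u'\|_1\le Ck^2$ for large $m$. Integration by parts and (1) for the second sample give
$$\Big|\int\bar\psi\,d(Q-P_\mu)\Big|\le Ck^2m^{-(\beta-\gamma)/2}+o(1/m)=o(S/m). \tag{9}$$

**Step 4: Synthesis.** The function $\psi-\bar\psi$ is nonnegative, vanishes on $E$, and equals $S$ at $t_0$. Hence $\int(\psi-\bar\psi)\,d(Q-P_\mu)\ge S/m$, which contradicts (8) and (9).

So $U\le t$, using $n$ probes with $\ln n=(1+o(1))k\ln k$. Let $\gamma,\eta\to0$. ∎

### C.3 Proof of Corollary 1

Tell the algorithm which bottom cell each probe passes through, and charge the probe to that cell. This only adds information. Fix a graded cell, and let $\bar n$ and $\bar e$ be its expected numbers of probes and evaluations.

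Let $E_0$ be the middle half of the cell's interval, and take $t'=1$. Then $g_{E_0}(1)\le G(2/w)$. At least $cm$ leaves other than the best leaf have means in $E_0$. Choose one, $i_0$, with at most $C\bar e/m$ expected evaluations.

Apply Lemma 4 with $k=\lfloor\ln m/(4G(2/w))\rfloor$, so that $r\le m^{-1/2}$ for large $m$. The new instance has means in $[0,1]$, and $i_0$ is its unique best leaf. The algorithm must return different leaves on the two instances, so the argument for (2) gives
$$1\le\bar n\,(C/k)^k+C\bar e/m .$$
This cell therefore costs at least $c\min\{c_p(k/C)^k,\;c_\ell m\}$. Summing over at least $N/(2m)$ graded cells proves the claim. ∎

## D Support Estimation

### D.1 Proof of Theorem 3(a)

Suppose $m$ is of order $\varepsilon^{-\alpha'}$ for a fixed $\alpha'\ge1$. As $\varepsilon\to0$, we then have $\kappa<m$, and
$$\Phi\asymp\varepsilon^{-1/2}\ln^2(1/\varepsilon)\quad(0<w<\infty),\qquad\Phi\asymp\varepsilon^{-2/3}\ln^{4/3}(1/\varepsilon)\quad(w=\infty).$$
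The stated rates solve $\Phi\asymp\ln n$.

**Step 1: The upper bound.** Return the endpoint of any feasible law in the class. Suppose two laws $P,Q$ in the class have endpoints $s$ and $s'\ge s+2\varepsilon$. Take $\psi$ from Appendix B.1, with $t=s'-\varepsilon$ and $m=\lceil16\varepsilon^{-\alpha}\rceil$.

Only Cases 1 and 3 occur, so $\psi\le1/(2m)$ on the whole support of $P$. When $\varepsilon\le\sigma$, we also have $\psi\ge1/2$ on $[t,s']$, which has $Q$-mass at least $\varepsilon^\alpha/4$. Thus $\int\psi\,d(Q-P)\ge1/m$.

By (5), this contradicts (1) once $\ln n\ge C\Phi$. Applying the argument in both orders bounds the error by $2\varepsilon$.

**Step 2: The lower bound.** Take $m=\lfloor1/(2\varepsilon)\rfloor$. Use the cells of Appendix B.3, with spread bound $1$ if $w<\infty$ and no spread bound otherwise. Here $\kappa/L\to\infty$, so their single-probe divergence is at most $4e^{-c\Phi}$.

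Mix each leaf distribution equally with the uniform law on $[-1,0]$. By convexity, this does not increase the divergence. The endpoints are $0$ and $2\varepsilon$.

The first law has mass at least $u/2$ within $u$ of its endpoint. The second has mass at least $1/(2m)\ge u/4$ there when $u\le4\varepsilon$, and at least $(u-2\varepsilon)/2\ge u/4$ otherwise. Both laws are therefore in the class. They cannot be distinguished when $\ln n\le c'\Phi$ for a small enough $c'$. ∎

### D.2 Proof of Theorem 3(b)

**Step 1: The estimator.** Halfspaces have finite VC dimension. So with probability $0.9$, their empirical probabilities are uniformly within $C/\sqrt n$ of the truth. Return any convex body in the unit ball whose noisy law meets this condition.

Project the true body and the returned body onto a direction. Call the two marginals $P$ and $Q$, ordered so that their right endpoints satisfy $s\le s'$. Then $\|F_{Q,\sigma}-F_{P,\sigma}\|_\infty\le C/\sqrt n$. The Hausdorff distance is the supremum of $s'-s$ over directions.

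**Step 2: Caps.** Put $M(u)=Q([s'-u,s'])$. Shrinking a cap toward a point of the body at height $s'$ shows that
$$M(u)\ge(u/v)^dM(v)\qquad(0<u\le v).$$
Let $u_0=k^{-2}$. In particular, $M(u_0)\ge(u_0/2)^d$.

**Step 3: A localized polynomial.** For $u=2\sin^2\varphi$, set
$$K(u)=\Big(\frac{\sin k\varphi}{k\sin\varphi}\Big)^{2d+4}.$$
This is a polynomial in $u$ of degree $(d+2)(k-1)$. It satisfies $K\ge c$ on $[0,u_0]$, and $0\le K(u)\le\min\{1,(2u_0/u)^{d+2}\}$ on $[0,2]$. Summing over dyadic ranges of $u$ and using Step 2 gives
$$\int K(s'-x)\,dQ\ge cM(u_0),\qquad\int(s'-x)K(s'-x)\,dQ\le Cu_0M(u_0).$$

Let $\psi(x)=(x-s)K(s'-x)e^{-(x-s')^2/(4\sigma^2)}$. Then $\int\psi\,dP\le0$. The Gaussian factor lies between positive constants on $[-1,1]$. Writing $x-s=(s'-s)-(s'-x)$ gives
$$\int\psi\,dQ\ge\big(c(s'-s)-Cu_0\big)M(u_0).$$
If $s'-s\ge C'u_0$ for a large constant $C'$, it follows that $\int\psi\,d(Q-P)\ge ck^{-2d-2}$.

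The polynomial factor of $\psi$ is bounded by $2$ on $[s'-2,s']$. The Bernstein–Walsh inequality and Lemma 1 therefore bound the same integral by $(Ck)^{Ck}/\sqrt n$. These two bounds conflict for $k=\lfloor c\ln n/\ln\ln n\rfloor$ with $c$ small. Hence the Hausdorff error is at most $C'k^{-2}$.

**Step 4: The lower bound.** Take a centered regular $k$-gon of circumradius $1/2$, and its rotation by $\pi/k$. Their Hausdorff distance is at least $ck^{-2}$.

For $i+j<k$, the monomial $z^i\bar z^j$ integrates to zero on both polygons unless $i=j$. In that case it is rotation invariant. So all moments of degree less than $k$ agree.

The two-dimensional Hermite expansion and the Cauchy–Schwarz inequality bound the total variation distance between the noisy laws by
$$\Big(\sum_{i+j\ge k}\frac{\sigma^{-2(i+j)}}{i!\,j!}\Big)^{1/2}\le(C/k)^{k/2}.$$
This is $o(1/n)$ for $k=\lceil C\ln n/\ln\ln n\rceil$ with $C$ large. For $d>2$, take the product of each polygon with the cube $[-1/(2\sqrt d),1/(2\sqrt d)]^{d-2}$. ∎

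## E Future Work

*Exact constants at small noise.* Theorem 1 gives the middle regime of Table 1 only up to a constant factor in the exponent. We expect the constant to be determined by an extremal problem in weighted potential theory.

*Overlapping cells.* In a tree, probes of bottom cells can simulate every other probe. With overlapping cells, differences of averages can isolate single leaves. It would be useful to know how much overlap brings the cost of certification down to a polynomial.
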